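\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\oP}{o_{\PP}(1)}
\newcommand{\trk}{\rightsquigarrow}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mX}{\bm{X}}
\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\hq}{\hat{q}}
\newcommand{\hchi}{\hat{\chi}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\sff}{\mathsf{f}}
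\newcommand{\sfj}{\mathsf{j}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfu}{\mathsf{u}}
\newcommand{\sfv}{\mathsf{v}}
\newcommand{\sfw}{\mathsf{w}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\sfy}{\mathsf{y}}
\newcommand{\sfz}{\mathsf{z}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfL}{\mathsf{\Lambda}}

\title{Sharp Asymptotics of the Generalized Trans-Lasso:\\
A Short Proof via a Planted Limit Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Trans-Lasso fits a Lasso to several pooled datasets and then
fine-tunes on one of them, reusing both the pretrained coefficients and their
support. Okajima and Obuchi computed its limiting generalization error under
Gaussian design by the replica method. They left the proof open because the two
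stages share data. We prove their formulae, with four misprints in the equations
of state corrected, and show that these equations have exactly one solution.
The proof replaces the design matrix by a bounded operator between two $L^2$
spaces. This operator can be chosen \emph{after} the equations of state have been
solved, in such a way that the predicted estimators satisfy the Lasso optimality
conditions exactly. One stability lemma, applied once per stage, then identifies
them with the limits of the true estimators. Neither approximate message passing
nor a Gaussian comparison inequality is used.
\end{abstract}

\section{Introduction}

When a regression task has many features and few samples, data from related
tasks can make up for the shortage. For the Lasso \citep{Tibshirani96}, two
well-known ways of using such data are the Trans-Lasso \citep{Bastani21,Li22} and
the Pretraining Lasso \citep{Craig24}. \citet{OO25} placed both in one family, the
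\emph{generalized Trans-Lasso}. Its input is $K$ datasets
$(\bm y^{(k)},\mA^{(k)})\in\RR^{M_k}\times\RR^{M_k\times N}$, of which the first
is the target, and it has two steps.
\begin{enumerate}
\item Pretraining: a Lasso is fitted to the pooled data,
\begin{equation}\label{eq:stage1}
\hx_1\in\argmin_{\bm x}\ \frac12\sum_{k=1}^K\|\bm y^{(k)}-\mA^{(k)}\bm x\|_2^2
+\lambda_1\|\bm x\|_1 .
\end{equation}
\item Fine-tuning: a weighted Lasso is fitted to the offset target data,
\begin{equation}\label{eq:stage2}
\hx_2\in\argmin_{\bm x}\ \frac12\|\bm y^{(1)}-\mA^{(1)}(\kappa\hx_1+\bm x)\|_2^2
+\sum_{i=1}^N\Lambda_i|x_i|,\qquad
\Lambda_i=\lambda_2+\Delta\lambda\,\II[\hat x_{1,i}=0].
\end{equation}
\end{enumerate}
Using the non-rigorous replica method, they expressed the limiting
generalization error of each stage through finitely many equations of state, and
derived from these a rule for choosing $\kappa$ and $\Delta\lambda$. Three things
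stand in the way of a proof. The matrix $\mA^{(1)}$ enters both stages, the
weights $\Lambda_i$ are discontinuous in $\hx_1$, and neither objective need be
strongly convex.

In this work we give a short proof of their Claims 1--3. It treats the two stages
by the same lemma. Apart from textbook facts on convexity, weak convergence and
Gaussian variables, it quotes only the tail bound for the norm of a Gaussian
matrix.

\subsection{Related Works}

The risk of a single Lasso is known from approximate message passing (AMP)
\citep{BM12} and from the convex Gaussian min--max theorem (CGMT)
\citep{TAH18,MM21}. The rigorous work closest to our problem is \citet{WSJS25}.
They develop a multi-environment AMP and apply it to the pooled Lasso and to
second-step estimators, one of which has the form \eqref{eq:stage2} with
$\kappa=1$ and $\Delta\lambda=0$. They allow correlated features, which we do not.
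Their route needs a state evolution theorem for matrix-valued iterates, a tailored
AMP iteration, and a proof that this iteration converges. Their theorem on the
pooled Lasso also assumes that a fixed point exists.

Other methods handle successive optimizations on one Gaussian matrix.
\citet{CM21} use a conditional Gordon inequality for two regressions.
\citet{CCPV25} obtain a state evolution, constructed by lifting to Hilbert space,
for updates with smooth and strongly convex penalties. \citet{ZL26} treat iterated
linear programs by computing the non-Gaussian law of the matrix given the earlier
optimizers, coupling it to a Gaussian law, and applying the CGMT. We never
condition on an optimizer. We know of no earlier proof of the formulae of
\citet{OO25} for general $(\kappa,\Delta\lambda)$.

Several of our ingredients are borrowed, and we prove them in the form needed.
Lemma~\ref{lem:program} is a version of the master theorem for tensor programs
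\citep{Yang20}, obtained by the conditioning technique of \citet{Bolthausen14} and
\citet{BM11}. Limit operators for Gaussian matrices appear in \citet{YL23} and
\citet{CCFF24}. Lemma~\ref{lem:sparse} uses a Gaussian test vector as in
\citet{SST06}. Controlling a Lasso through the nearly active coordinates of its
subgradient is due to \citet{BM12}. Solving equations of state through a convex
problem in $L^2$ follows \citet{MRSY19} and \citet{BK23}. What we add is the
observation that a solution of the equations of state can be planted in the limit
operator. This removes the need to design an iteration that reaches the solution.

\section{Problem Setup}

We use the model of \citet{OO25}. Let $\cI(0),\dots,\cI(K)$ be disjoint subsets of
$\{1,\dots,N\}$, and let $\bm x_\star\in\RR^N$ have i.i.d.\ standard Gaussian
entries. The signal $\bm r^{(k)}$ equals $\bm x_\star$ on $\cI(0)\cup\cI(k)$ and
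vanishes elsewhere. The observations are
\[
\bm y^{(k)}=\mA^{(k)}\bm r^{(k)}+\bm e^{(k)},\qquad
A^{(k)}_{\mu i}\sim\mathcal N(0,1/N),\qquad
e^{(k)}_\mu\sim\mathcal N\big(0,(\sigma^{(k)})^2\big),
\]
with all entries independent of each other and of $\bm x_\star$. The design is
Gaussian, as it is in the derivation of \citet{OO25} and in the open problem they
pose; we make no claim about other entry laws.

For vectors of \emph{any} length we write
$\ip{\bm u}{\bm u'}=N^{-1}\sum_iu_iu_i'$ and $\|\bm u\|^2=\ip{\bm u}{\bm u}$. The
generalization errors are the expected squared prediction errors, divided by $N$,
on fresh datasets of the same sizes. Averaging over the fresh data gives
\begin{equation}\label{eq:errors}
\epsilon^{\sf(1st)}=\sum_{k=1}^K\frac{M_k}{N}
\Big(\EE\|\bm r^{(k)}-\hx_1\|^2+(\sigma^{(k)})^2\Big),\qquad
\epsilon^{\sf(2nd)}=\frac{M_1}{N}
\Big(\EE\|\bm r^{(1)}-\kappa\hx_1-\hx_2\|^2+(\sigma^{(1)})^2\Big).
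\end{equation}

\paragraph{High-dimensional setup.}
We let $N\to\infty$ with $|\cI(k)|/N\to\pi^{(k)}$ and
$M_k/N\to\alpha^{(k)}\in(0,\infty)$. The parameters $K\ge1$,
$\lambda_1,\lambda_2>0$ and $\kappa,\Delta\lambda,\sigma^{(k)}\ge0$ are fixed and
arbitrary. Any measurable choice of minimizers in
\eqref{eq:stage1}--\eqref{eq:stage2} is allowed. We only exclude the trivial case
of an asymptotically zero target response, by assuming $\rho^{(1)}>0$ in the
notation of Table~\ref{tab:notation}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation}&\textbf{Description}\\\hline
$\alpha$, $\rho^{(k)}$ & $\sum_{k}\alpha^{(k)}$ and
$\pi^{(0)}+\pi^{(k)}+(\sigma^{(k)})^2$\\
$\mA,\bm y,\bm e$ & Stacked designs, responses and noises, with $M=\sum_kM_k$ rows\\
$D_k$ & Multiplication by the indicator of dataset $k$\\
$\eta(f;\lambda)$ & Soft thresholding, $\operatorname{sign}(f)(|f|-\lambda)_+$\\
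$\bm u$, $\sfu$ & A vector (bold) and a scalar random variable (sans serif)\\
$\oP$ & A scalar or vector whose norm tends to $0$ in probability\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Results of the Sharp Asymptotic Analysis}

\subsection{Overview of the proof}

Represent vectors in $\RR^N$ and $\RR^M$ by random variables in two $L^2$ spaces.
Let $h$ map the first space to Gaussian variables in the second, and let $g$ map
the second to Gaussian variables in the first, each turning inner products into
covariances. Then $\mA$ behaves like the operator
\[
\cA=h+g^*
\]
in every computation with finitely many steps (Lemma~\ref{lem:program}). This
holds for \emph{every} choice of $g$ and $h$. A Lasso residual can be approximated
in a number of steps that does not grow with $N$. So, under two side conditions, a
solution of the Lasso for $\cA$ is the limit of the Lasso for $\mA$
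(Lemma~\ref{lem:lasso}).

It remains to solve the two Lassos for one convenient $\cA$. The equations of
state supply two candidate residuals $\sfR,\sfS$ and two Gaussian fields
$\sfz_1,\sfz_2$. The equations for $\hchi_1,\hchi_2,\hchi_r$ say that the two pairs
have the same Gram matrix, so we may \emph{define} $g\sfR=\sfz_1$ and
$g\sfS=\sfz_2$. The equations for $\chi_1,\chi_2,\chi_r$ then evaluate $g^*$ on the
candidate estimators, and the optimality conditions follow by substitution. The
complete argument is in Appendix~\ref{app:proof}.

\subsection{Equations of State and Generalization Error}

Let $\sfj$ be a label equal to $k\in\{0,\dots,K\}$ with probability $\pi^{(k)}$, and
to ``neg'' otherwise. Let $\sfx_\star$ be an independent standard Gaussian
variable, and put $\sfr^{(k)}=\sfx_\star\II[\sfj\in\{0,k\}]$. The fields
$\sfz_1,\sfz_2$ below are independent of $(\sfj,\sfx_\star)$. For $a=1,2$, write
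\[
q_a=\EE[\sfx_a^2],\qquad q_r=\EE[\sfx_1\sfx_2],\qquad
m_a^{(k)}=\EE\big[\sfx_a\sfx_\star\II[\sfj=k]\big],\qquad
\bar m_a=m_a^{(0)}+m_a^{(1)} .
\]

\begin{dfn}[Equations of state for the first stage]\label{def:1}
For $\Theta_1=(\chi_1,\hchi_1)$ with $\chi_1\ge0$ and $\hchi_1>0$, let
$\sfz_1\sim\mathcal N(0,\hchi_1)$ and
\[
\hq_1=\frac{\alpha}{1+\chi_1},\qquad
\sff_1=\sfz_1+\sum_{k=1}^K\frac{\alpha^{(k)}\sfr^{(k)}}{1+\chi_1},\qquad
\sfx_1=\frac{\eta(\sff_1;\lambda_1)}{\hq_1}.
\]
The equations are
\begin{align}
\hq_1\chi_1&=\PP(|\sff_1|\ge\lambda_1),\label{eq:chi1}\\
\hchi_1&=\sum_{k=1}^K\alpha^{(k)}
\frac{q_1-2(m_1^{(0)}+m_1^{(k)})+\rho^{(k)}}{(1+\chi_1)^2}.\label{eq:hchi1}
\end{align}
\end{dfn}

\begin{dfn}[Equations of state for the second stage]\label{def:2}
Let $\Theta_1$ solve the first stage. For
$\Theta_2=(\chi_2,\chi_r,\hchi_2,\hchi_r)$ with $\chi_2\ge0$ and
$\hchi_r^2\le\hchi_1\hchi_2$, let $(\sfz_1,\sfz_2)$ be centered Gaussian with
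$\EE[\sfz_2^2]=\hchi_2$ and $\EE[\sfz_1\sfz_2]=\hchi_r$. Put
\begin{gather*}
\hq_2=\frac{\alpha^{(1)}}{1+\chi_2},\qquad
A=\frac{\kappa-\chi_r}{1+\chi_1},\qquad
B=1-\frac{\chi_r+\kappa\chi_1}{1+\chi_1},\qquad
\sfL=\lambda_2+\Delta\lambda\,\II[\sfx_1=0],\\
\sff_2=\sfz_2+\hq_2(B\sfr^{(1)}-A\sfx_1),\qquad
\sfx_2=\frac{\eta(\sff_2;\sfL)}{\hq_2}.
\end{gather*}
The equations are
\begin{align}
\hq_2\chi_2&=\PP(|\sff_2|\ge\sfL),\label{eq:chi2}\\
\hchi_1\chi_r+\hchi_r\chi_2&=\EE[\sfz_1\sfx_2],\label{eq:chir}\\
\hchi_2&=\alpha^{(1)}
\frac{q_2+A^2q_1+2Aq_r+B^2\rho^{(1)}-2B\bar m_2-2AB\bar m_1}{(1+\chi_2)^2},
\label{eq:hchi2}\\
\hchi_r&=\alpha^{(1)}
\frac{B\rho^{(1)}-\bar m_2-(A+B)\bar m_1+Aq_1+q_r}{(1+\chi_1)(1+\chi_2)}.
\label{eq:hchir}
\end{align}
\end{dfn}

\paragraph{Relation to the published equations.}
Given $\sfj=k$, our $\sfx_a$ is the variable $\sfx_a^{(k)}$ of \citet{OO25}, and our
$\sfz_a$ is their $\sqrt{\hchi_a}\,\sfz_a$. Their $\hat m_a^{(k)}$ and $\hq_r$ are the
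coefficients of $\sfx_\star$ and $\sfx_1$ in $\sff_a$. Equations \eqref{eq:chi1} and
\eqref{eq:chi2} say that $\chi_a=\EE[\partial\sfx_a/\partial\sfz_a]$. Equation
\eqref{eq:chir} is their $\chi_r=\EE[\partial\sfx_2/\partial\sfz_1]$ after Gaussian
integration by parts. This form accounts for the jumps of $\sfx_2$ when
$\Delta\lambda>0$, and it remains meaningful if $\sfz_2$ is a multiple of $\sfz_1$.

Their printed definitions need four corrections.
\begin{enumerate}
\item The sums defining $q_1,q_2,q_r,\chi_1,\chi_2,\chi_r$ must include the common
block $k=0$.
\item One must take $\hat m_2^{(k)}=0$ for $k\ge2$.
\item The numerator of $A$ is $\kappa-\chi_r$, not $\kappa-\chi_1$.
\item The equation for $\hchi_r$ is \eqref{eq:hchir}. The printed one has the
opposite sign and lacks the terms $Aq_1+q_r-B\bar m_1$.
\end{enumerate}
All four agree with the calculation in their own Appendix~A. The third comes from
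evaluating the Gaussian integral for $L^{(1)}$ there, and the others are
stationarity conditions of their functions $G_1$ and $G_2$. Nothing below relies on
that calculation.

\begin{prop}[Solvability]\label{prop:solve}
The equations of state have exactly one solution $(\Theta_1,\Theta_2)$.
\end{prop}

\begin{thm}[Generalization errors; Claims 1 and 2 of \citealp{OO25}]\label{thm:main}
If $(\Theta_1,\Theta_2)$ solves the equations of state, then
\begin{align*}
\lim_{N\to\infty}\epsilon^{\sf(1st)}&=\sum_{k=1}^K\alpha^{(k)}
\Big[q_1-2(m_1^{(0)}+m_1^{(k)})+\rho^{(k)}\Big],\\
\lim_{N\to\infty}\epsilon^{\sf(2nd)}&=\alpha^{(1)}
\Big[q_2+\kappa^2q_1+2\kappa q_r+\rho^{(1)}-2\bar m_2-2\kappa\bar m_1\Big].
\end{align*}
\end{thm}

\subsection{Interpretation of $\Theta_1$ and $\Theta_2$}

Theorem~\ref{thm:main} follows from the next statement by expanding the squares in
\eqref{eq:errors}.

\begin{thm}[Order parameters; contains Claim 3 of \citealp{OO25}]\label{thm:law}
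Let $(\Theta_1,\Theta_2)$ solve the equations of state. For $a=1,2$ and
$0\le k\le K$,
\[
\|\hx_a\|^2\to q_a,\qquad \ip{\hx_1}{\hx_2}\to q_r,\qquad
\frac1N\sum_{i\in\cI(k)}\hat x_{a,i}\,x_{\star,i}\to m_a^{(k)}
\]
in probability and in expectation.
\end{thm}

The proof gives more. The joint empirical law of
$(\hx_1,\hx_2,\bm r^{(1)},\dots,\bm r^{(K)})$ converges to the law of
$(\sfx_1,\sfx_2,\sfr^{(1)},\dots,\sfr^{(K)})$. The density of the pretrained support
tends to $\hq_1\chi_1$. Finally, $\hchi_1,\hchi_2,\hchi_r$ are the limiting squared
norms and inner product of the training residuals of the two stages.

\section{Conclusion}

The replica formulae for the generalized Trans-Lasso are exact, and the equations
of state are the optimality conditions of two Lassos for a single operator. The
reuse of data costs nothing in this description: the first estimator and its
support are simply two more variables on which that operator acts. The argument
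gives no rate of convergence. It uses the Gaussian law of the design only through
the norm bound and Lemmas~\ref{lem:program} and~\ref{lem:sparse}, which is where an
extension to other designs would have to start.

\begin{thebibliography}{99}
\bibitem[Bastani(2021)]{Bastani21} H.~Bastani. Predicting with proxies: Transfer
learning in high dimension. \emph{Management Science}, 67(5), 2021.
\bibitem[Bayati and Montanari(2011)]{BM11} M.~Bayati and A.~Montanari. The dynamics
of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Trans. Inf. Theory}, 57(2), 2011.
\bibitem[Bayati and Montanari(2012)]{BM12} M.~Bayati and A.~Montanari. The LASSO risk
for Gaussian matrices. \emph{IEEE Trans. Inf. Theory}, 58(4), 2012.
\bibitem[Bellec and Koriyama(2023)]{BK23} P.~C. Bellec and T.~Koriyama. Existence of
solutions to the nonlinear equations characterizing the precise error of
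M-estimators. arXiv:2312.13254, 2023.
\bibitem[Bolthausen(2014)]{Bolthausen14} E.~Bolthausen. An iterative construction of
solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Comm. Math. Phys.}, 325, 2014.
\bibitem[Celentano et~al.(2025)]{CCPV25} M.~Celentano, C.~Cheng, A.~Pananjady, and
K.~A. Verchand. State evolution beyond first-order methods I: Rigorous predictions
and finite-sample guarantees. Preprint, 2025.
\bibitem[Celentano and Montanari(2021)]{CM21} M.~Celentano and A.~Montanari. CAD:
Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172, 2021.
\bibitem[Chizat et~al.(2024)]{CCFF24} L.~Chizat, M.~Colombo, X.~Fern\'andez-Real, and
A.~Figalli. Infinite-width limit of deep linear neural networks.
\emph{Comm. Pure Appl. Math.}, 77, 2024.
\bibitem[Craig et~al.(2024)]{Craig24} E.~Craig et~al. Pretraining and the Lasso.
arXiv:2401.12911, 2024.
\bibitem[Davidson and Szarek(2001)]{DS01} K.~R. Davidson and S.~J. Szarek. Local
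operator theory, random matrices and Banach spaces. In \emph{Handbook of the
Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Li et~al.(2022)]{Li22} S.~Li, T.~T. Cai, and H.~Li. Transfer learning for
high-dimensional linear regression: Prediction, estimation and minimax optimality.
\emph{J. R. Stat. Soc. B}, 84(1), 2022.
\bibitem[Miolane and Montanari(2021)]{MM21} L.~Miolane and A.~Montanari. The
distribution of the Lasso: Uniform control over sparse balls and adaptive parameter
tuning. \emph{Ann. Statist.}, 49(4), 2021.
\bibitem[Montanari et~al.(2019)]{MRSY19} A.~Montanari, F.~Ruan, Y.~Sohn, and J.~Yan.
The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.
\bibitem[Okajima and Obuchi(2025)]{OO25} K.~Okajima and T.~Obuchi. Transfer learning
in $\ell_1$ regularized regression: Hyperparameter selection strategy based on sharp
asymptotic analysis. \emph{Trans. Mach. Learn. Res.}, 2025. arXiv:2409.17704.
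\bibitem[Sankar et~al.(2006)]{SST06} A.~Sankar, D.~A. Spielman, and S.-H. Teng.
Smoothed analysis of the condition numbers and growth factors of matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 28(2), 2006.
\bibitem[Thrampoulidis et~al.(2018)]{TAH18} C.~Thrampoulidis, E.~Abbasi, and
B.~Hassibi. Precise error analysis of regularized M-estimators in high dimensions.
\emph{IEEE Trans. Inf. Theory}, 64(8), 2018.
\bibitem[Tibshirani(1996)]{Tibshirani96} R.~Tibshirani. Regression shrinkage and
selection via the lasso. \emph{J. R. Stat. Soc. B}, 58(1), 1996.
\bibitem[Wang et~al.(2025)]{WSJS25} L.~Wang, Y.~Song, K.~Jiang, and P.~Sur.
Multi-environment GLAMP: Approximate message passing for transfer learning with
applications to Lasso-based estimators. arXiv:2505.22594, 2025.
\bibitem[Yang(2020)]{Yang20} G.~Yang. Tensor programs III: Neural matrix laws.
arXiv:2009.10685, 2020.
\bibitem[Yang and Littwin(2023)]{YL23} G.~Yang and E.~Littwin. Tensor programs IVb:
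Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
\bibitem[Zhang and Li(2026)]{ZL26} J.~Zhang and S.~Li. State evolution and
universality of iterated linear programs for the binary perceptron.
arXiv:2611.04294, 2026.
\end{thebibliography}

\appendix

\section{Detailed proof of the asymptotic formulae}\label{app:proof}

We will use the elementary fact that, for $q,\lambda>0$,
\begin{equation}\label{eq:prox}
x=\eta(f;\lambda)/q\iff f-qx\in\lambda\,\partial|x|,
\qquad\text{and in that case}\qquad |f-qx|=\min(|f|,\lambda).
\end{equation}
We also use the bound $\PP(\|\mA\|_\op>1+\sqrt{M/N}+t)\le e^{-Nt^2/2}$ for $t>0$
\citep[Theorem~II.13]{DS01}. A sequence has \emph{bounded moments} if each of its
moments has a finite $\limsup$ as $N\to\infty$. Thus $\|\mA\|_\op$ has bounded
moments, and it is at most $c_0:=2+\sqrt\alpha$ with probability tending to one.

\subsection{The limit operator}

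The \emph{column space} $H$ is the $L^2$ space generated by $(\sfj,\sfx_\star)$ and
an independent infinite sequence of i.i.d.\ standard Gaussians. Let $\cG$ be the
closed linear span of that sequence. The \emph{row space} $H'$ is generated in the
same way by a pair $(\sfk,\sfe)$ and a Gaussian sequence with span $\cG'$. Here
$\PP(\sfk=k)=\alpha^{(k)}/\alpha$, and $\sfe\sim\mathcal N(0,(\sigma^{(k)})^2)$ given
$\sfk=k$. To match the normalization of $\RR^N$ and $\RR^M$, we set
$\ip{\sfu}{\sfu'}=\EE[\sfu\sfu']$ on $H$ and
$\ip{\sfv}{\sfv'}=\alpha\,\EE[\sfv\sfv']$ on $H'$. On $H'$, the operator $D_k$
multiplies by $\II[\sfk=k]$.

Take \emph{any} linear maps $h:H\to\cG'$ and $g:H'\to\cG$ with
\[
\EE[(h\sfu)(h\sfu')]=\ip{\sfu}{\sfu'},\qquad
\EE[(g\sfv)(g\sfv')]=\ip{\sfv}{\sfv'} .
\]
Such maps exist because $H,H'$ are separable and $\cG,\cG'$ are
infinite-dimensional. Define
\[
\cA=h+g^*:H\to H',\qquad\text{so that}\qquad \cA^*=g+h^*,\qquad \|\cA\|_\op\le c_0 .
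\]

Each column of $\mA$ is labeled by its block $\cI(k)$ (or ``neg''), and each row by
its dataset. A \emph{program} builds pairs, each made of a vector and a variable. It
starts from the column pairs $(\bm r^{(k)},\sfr^{(k)})$ and the row pair
$(\bm e,\sfe)$, and takes a fixed finite number of steps of two kinds:
\begin{itemize}
\item[(P1)] apply a Lipschitz function, which may depend on the label,
coordinatewise to earlier pairs of one type;
\item[(P2)] pass from a column pair $(\bm u,\sfu)$ to $(\mA\bm u,\cA\sfu)$, or from a
row pair $(\bm v,\sfv)$ to $(\mA^\top\bm v,\cA^*\sfv)$.
\end{itemize}
A finite family of pairs of one type \emph{converges} if the joint empirical law of
the labels and the vectors tends, in probability and in the Wasserstein distance
$W_2$, to the joint law of the label and the variables. In that case inner products
converge. Convergence survives (P1) and $\oP$ changes of the vectors. By the law of
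large numbers, it also survives adjoining an independent standard Gaussian vector,
paired with an independent standard Gaussian variable.

\begin{lem}\label{lem:program}
The column pairs of a program converge jointly, and so do its row pairs. If $\sfv$
is a row variable of a program, then $g\sfv$ is a column variable of a program.
\end{lem}

\begin{proof}
We use induction on the steps. The initial pairs converge by the law of large
numbers, so only (P2) needs an argument.

We can arrange that the variables $\sfu_1,\dots,\sfu_n$ fed so far to $\cA$ are
orthonormal, and likewise the variables $\sfv_1,\dots,\sfv_{n'}$ fed to $\cA^*$.
Indeed, if a new input $\sfu$ is outside the span of the $\sfu_i$, feed its
normalized orthogonal component and recover the desired output by (P1). If
$\sfu=\sum_ic_i\sfu_i$, then $\bm u=\sum_ic_i\bm u_i+\oP$ by induction, and we replace
$\mA\bm u$ by $\sum_ic_i\mA\bm u_i$. This changes later vectors by $\oP$ and leaves
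all variables unchanged. We add the following to the induction hypothesis:
\begin{center}
every row variable so far is a function of $(\sfk,\sfe,h\sfu_1,\dots,h\sfu_n)$,\\
every column variable so far is a function of
$(\sfj,\sfx_\star,g\sfv_1,\dots,g\sfv_{n'})$.
\end{center}

Consider a new input $(\bm u,\sfu)$, with $\sfu$ of norm one and orthogonal to all
$\sfu_i$. Then $h\sfu$ is a standard Gaussian independent of $\sfk$ and of all earlier
row variables. In particular it is orthogonal to every $\sfv_j$. If $\sfv$ is
orthogonal to every $\sfv_j$, then $g\sfv$ is centered and independent of $\sfu$, so
$\ip{g^*\sfu}{\sfv}=0$. Hence $g^*\sfu$ lies in the span of the $\sfv_j$, and
\begin{equation}\label{eq:limitstep}
\cA\sfu=h\sfu+\sum_j\ip{\sfu}{\cA^*\sfv_j}\,\sfv_j .
\end{equation}
This preserves the added hypothesis.

Let $P$ and $Q$ be the orthogonal projections onto the spans of the $\bm u_i$ and of
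the $\bm v_j$. Write
\[
\mA\bm u=Q^\perp\mA P^\perp\bm u+Q\mA\bm u+Q^\perp\mA P\bm u .
\]
Gram matrices converge by induction. Therefore $P\bm u=\oP$ and
$Q\mA\bm u=\sum_j\ip{\bm u}{\mA^\top\bm v_j}\bm v_j+\oP$. Now condition on the signals,
the noise and the earlier products. Each product revealed linear functionals of
$\mA$, chosen on the basis of what was already known, and all these functionals are
orthogonal to the block $Q^\perp\mA P^\perp$. That block therefore keeps its
unconditioned Gaussian law. So we may write
$Q^\perp\mA P^\perp\bm u=\|P^\perp\bm u\|\,Q^\perp\bm\xi$, with $\bm\xi$ a standard
Gaussian vector independent of the past. Since $\|P^\perp\bm u\|\to1$ in probability
and $\EE\|Q\bm\xi\|^2\le n'/N$,
\[
\mA\bm u=\bm\xi+\sum_j\ip{\sfu}{\cA^*\sfv_j}\,\bm v_j+\oP .
\]
This matches \eqref{eq:limitstep}, so convergence is preserved. A product with
$\mA^\top$ is symmetric.

For the last assertion, append the step $\cA^*\sfv$, so that $\sfv$ lies in the span
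of the $\sfv_j$. By the symmetric form of \eqref{eq:limitstep}, each $g\sfv_j$ is a
linear combination of $\cA^*\sfv_j$ and the $\sfu_i$.
\end{proof}

We say that $\bm u$ \emph{tracks} $\sfu$, written $\bm u\trk\sfu$, if for each
$\varepsilon>0$ some program pair $(\bm p,\sfp)$ satisfies
\begin{equation}\label{eq:track}
\|\sfu-\sfp\|\le\varepsilon,\qquad
\limsup_{N\to\infty}\PP(\|\bm u-\bm p\|>\varepsilon)\le\varepsilon .
\end{equation}
Programs can be concatenated, and $\|\mA\|_\op\le c_0$ with high probability. So the
triangle inequality gives three facts. Finitely many tracked pairs of one type
converge jointly. Tracked pairs are closed under (P1) and (P2). And to prove
$\bm u\trk\sfu$ it suffices to check \eqref{eq:track} with tracked pairs
$(\bm p,\sfp)$.

\subsection{Stability of the Lasso}

The following bound takes the place of strong convexity.

\begin{lem}\label{lem:sparse}
Let $\mX$ be an $m\times N$ matrix with i.i.d.\ $\mathcal N(0,1/N)$ entries, and let
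$0<\theta<\lim m/N<\infty$. There is a random $\Gamma$ with bounded moments such that
\[
\|\bm u\|\le\Gamma\big(\|\mX\bm u\|+\|\bm u_{T^c}\|\big)
\qquad\text{for all $\bm u\in\RR^N$ and all $T$ with $|T|\le\theta N$.}
\]
\end{lem}

\begin{proof}
Let $p=\lfloor(m-\theta N)/4\rfloor$, which is of order $N$. Fix $T$ of size
$1\le n\le\theta N$, and put $W=(N\mX_T^\top\mX_T)^{-1}$. The number $1/W_{11}$ is the
squared distance from one standard Gaussian column to the span of the other $n-1$,
so it is chi-square with $m-n+1$ degrees of freedom. Let $\bm\zeta\in\RR^n$ be an
independent standard Gaussian vector. Keeping only its component along the top
eigenvector of $W$, and then using rotation invariance, we get
\[
p!\;\EE\|W\|_\op^p\le\EE(\bm\zeta^\top W\bm\zeta)^p
=\EE\|\bm\zeta\|_2^{2p}\;\EE W_{11}^p
=\prod_{j=1}^p\frac{n+2j-2}{m-n+1-2j}\le\Big(\frac m{2p}\Big)^p .
\]
Let $\gamma=\max_T\|(\mX_T^\top\mX_T)^{-1}\|_\op$. There are at most $2^N$ sets $T$,
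and $p!\ge(p/e)^p$, so $(\EE\gamma^p)^{1/p}\le2^{N/p}\,emN/(2p^2)=O(1)$. As
$p\to\infty$, $\gamma$ has bounded moments. Finally,
$\|\bm u_T\|\le\sqrt\gamma\,(\|\mX\bm u\|+\|\mX\|_\op\|\bm u_{T^c}\|)$, so
$\Gamma=1+\sqrt\gamma\,(1+\|\mX\|_\op)$ works.
\end{proof}

In the next lemma $(D,\alpha_D)$ is either $(I,\alpha)$ or $(D_1,\alpha^{(1)})$, and
$\mX=D\mA$, $\cX=D\cA$.

\begin{lem}\label{lem:lasso}
Let $\bm w\trk\sfw$ and $\bm\Lambda\trk\sfL$, where $\|\bm w\|$ has bounded moments and
all weights are at least some constant $\lambda>0$. Let $\bm x$ minimize
$\frac12\|\bm w-\mX\bm x\|^2+\ip{\bm\Lambda}{|\bm x|}$, and let $\sfx\in H$. Put
\[
\bm v=\bm w-\mX\bm x,\quad \bm s=\mX^\top\bm v,\qquad
\sfv=\sfw-\cX\sfx,\quad \sfs=\cX^*\sfv .
\]
Suppose that
\begin{itemize}
\item[\rm(i)] $\sfs\in\sfL\,\partial|\sfx|$ almost surely;
\item[\rm(ii)] $\PP(|\sfs|=\sfL)<\alpha_D$;
\item[\rm(iii)] $\sfx$ is a Lipschitz function of $g\sfv$ and finitely many tracked
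variables.
\end{itemize}
Then $\|\bm x\|$ has bounded moments, $\bm v\trk\sfv$, and $\bm x\trk\sfx$. If moreover
$\PP(|\sfs|=\sfL,\ \sfx=0)=0$, then $\II[\bm x\ne0]\trk\II[\sfx\ne0]$.
\end{lem}

\begin{proof}
Optimality gives $s_i\in\Lambda_i\partial|x_i|$. By (i) and (ii), we can choose
$\theta<\alpha_D$ and $\delta>0$ with $\PP(\sfL-|\sfs|\le\delta)<\theta$. Let $\Gamma$ be
given by Lemma~\ref{lem:sparse} for the nonzero rows of $\mX$.

\emph{Moments.} Comparison with $\bm x=0$ gives $\|\mX\bm x\|\le2\|\bm w\|$ and
$\lambda\|\bm x\|_1/N\le\|\bm w\|^2/2$. So at most $\theta N$ entries of $\bm x$ exceed
$\|\bm w\|^2/(2\lambda\theta)$ in absolute value, and
$\|\bm x\|\le\Gamma\big(2\|\bm w\|+\|\bm w\|^2/(2\lambda\theta)\big)$.

\emph{The residual.} Fix $\varepsilon>0$. When $\|\mX\|_\op\le c_0$, the map
\[
\bm u\mapsto
\eta\big(c_0^2\bm u+\mX^\top(\bm w-\mX\bm u);\bm\Lambda\big)\big/(c_0^2+\varepsilon)
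\]
is a contraction with ratio $c_0^2/(c_0^2+\varepsilon)$. So is the corresponding map
on $H$. Their iterates from $0$ form tracked pairs, and the ratio does not depend on
$N$, so the fixed points satisfy $\bm x^\varepsilon\trk\sfx^\varepsilon$. By
\eqref{eq:prox},
$\mX^\top(\bm w-\mX\bm x^\varepsilon)-\varepsilon\bm x^\varepsilon
\in\bm\Lambda\,\partial|\bm x^\varepsilon|$. Monotonicity of the subdifferential now
gives
\[
\|\mX(\bm x^\varepsilon-\bm x)\|^2
\le\varepsilon\ip{\bm x^\varepsilon}{\bm x-\bm x^\varepsilon}
\le\varepsilon\|\bm x\|^2/4 .
\]
By (i), the same computation gives
$\|\cX(\sfx^\varepsilon-\sfx)\|^2\le\varepsilon\|\sfx\|^2/4$. Letting $\varepsilon\to0$,
we obtain $\bm v\trk\sfv$, and hence $\bm s\trk\sfs$.

\emph{The estimator.} We have shown that $\sfv$ is an $L^2$ limit of program
variables. By Lemma~\ref{lem:program} so is $g\sfv$, and by (iii) so is $\sfx$. Take a
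program pair with $\|\sfp-\sfx\|\le\varepsilon$. The set
$T=\{i:\Lambda_i-|s_i|\le\delta\}$ contains the support of $\bm x$. Apply the
portmanteau theorem for closed sets to the convergent family
$(\bm\Lambda,\bm s,\bm p)$. It shows that $|T|\le\theta N$ with probability tending to
one, and that
\[
\|\bm p_{T^c}\|\le\big\|\sfp\,\II[\sfL-|\sfs|\ge\delta]\big\|+\oP\le\varepsilon+\oP,
\]
because $\sfx$ vanishes where $|\sfs|<\sfL$. Also,
$\mX(\bm x-\bm p)=\bm w-\bm v-\mX\bm p$ tracks $\cX(\sfx-\sfp)$, whose norm is at most
$c_0\varepsilon$. Lemma~\ref{lem:sparse} yields
$\|\bm x-\bm p\|\le\Gamma(c_0+1)\varepsilon+\oP$. Since $\Gamma$ is tight and does not
depend on $\varepsilon$, we conclude that $\bm x\trk\sfx$.

\emph{The support.} For every $\varepsilon>0$,
\[
\min\big(1,|x_i|/\varepsilon\big)\le\II[x_i\ne0]
\le\big(1-(\Lambda_i-|s_i|)/\varepsilon\big)_+ .
\]
Both bounds are Lipschitz functions of tracked vectors. As $\varepsilon\to0$, the
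variables they track tend in $L^2$ to $\II[\sfx\ne0]$ and $\II[|\sfs|=\sfL]$. These
two limits coincide under the last hypothesis.
\end{proof}

\subsection{Planting the solution: proof of Theorems \ref{thm:main} and
\ref{thm:law}}\label{app:plant}

Let $(\Theta_1,\Theta_2)$ solve the equations of state. Realize $\sfz_1,\sfz_2$ in
$\cG$, so that $\sfx_1,\sfx_2\in H$. Fix any $h$; the map $g$ will be chosen below.
Since $\sfe$ is centered given $\sfk$, and $\cG'$ is independent of $(\sfk,\sfe)$, we
have for real $b,b'$
\begin{equation}\label{eq:rowip}
\ip{D_k(b\sfe+h\sfu)}{b'\sfe+h\sfu'}
=\alpha^{(k)}\big(bb'(\sigma^{(k)})^2+\ip{\sfu}{\sfu'}\big),
\qquad h^*D_k(b\sfe+h\sfu)=\alpha^{(k)}\sfu .
\end{equation}

\paragraph{Choice of $g$.}
Define the candidate residuals by
\begin{align}
(1+\chi_1)\sfR&=\sum_kD_k\big(\sfe+h(\sfr^{(k)}-\sfx_1)\big),\label{eq:R}\\
(1+\chi_2)\sfS&=D_1\big(\sfe+h(\sfr^{(1)}-\kappa\sfx_1-\sfx_2)\big)
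-(\kappa\chi_1+\chi_r)D_1\sfR\label{eq:S}\\
&=D_1\big(B\sfe+h(B\sfr^{(1)}-A\sfx_1-\sfx_2)\big).\notag
\end{align}
By \eqref{eq:rowip}, equations \eqref{eq:hchi1}, \eqref{eq:hchi2} and
\eqref{eq:hchir} state exactly that
\begin{equation}\label{eq:gram}
\|\sfR\|^2=\EE[\sfz_1^2],\qquad \|\sfS\|^2=\EE[\sfz_2^2],\qquad
\ip{\sfR}{\sfS}=\EE[\sfz_1\sfz_2].
\end{equation}
So $\sfR\mapsto\sfz_1$, $\sfS\mapsto\sfz_2$ defines an isometry on the span of $\sfR$ and
$\sfS$. Extend it in any way to an isometry $g:H'\to\cG$.

\paragraph{The adjoint of $g$.}
Let $\Pi$ be the orthogonal projection of $H$ onto $\cG$. Then $\Pi\sfr^{(k)}=0$, and
Stein's lemma with \eqref{eq:chi1} gives $\Pi\sfx_1=\chi_1\sfz_1$. Let $\sfz_\perp$ be the
component of $\sfz_2$ orthogonal to $\sfz_1$. It is independent of
$(\sfz_1,\sfr^{(1)},\sfx_1,\sfL)$, so Stein's lemma with \eqref{eq:chi2} gives
$\EE[\sfz_\perp\sfx_2]=\chi_2\EE[\sfz_\perp^2]$. This also holds if $\sfz_\perp=0$.
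Elements of $\cG$ orthogonal to $\sfz_1$ and $\sfz_2$ are independent of $\sfx_2$. Hence
\begin{equation}\label{eq:proj}
\Pi\sfx_2=\chi'\sfz_1+\chi_2\sfz_2\qquad\text{for some }\chi'\in\RR ,
\end{equation}
and \eqref{eq:chir} says that $\chi'=\chi_r$. Since $g^*=g^*\Pi$ and $g^*g=I$,
\begin{equation}\label{eq:gstar}
g^*\sfr^{(k)}=0,\qquad g^*\sfx_1=\chi_1\sfR,\qquad g^*\sfx_2=\chi_r\sfR+\chi_2\sfS .
\end{equation}

\paragraph{The first stage.}
The response $\bm y$ tracks $\sfy=\sfe+\sum_kD_k\cA\sfr^{(k)}$. By \eqref{eq:R},
\eqref{eq:gstar} and \eqref{eq:rowip},
\[
\sfy-\cA\sfx_1=(1+\chi_1)\sfR-\chi_1\sfR=\sfR,\qquad
\cA^*\sfR=\sfz_1+h^*\sfR=\sff_1-\hq_1\sfx_1 .
\]
Apply Lemma~\ref{lem:lasso} with $D=I$ and constant weight $\lambda_1$. Condition (i)
is \eqref{eq:prox}. For (ii), \eqref{eq:prox} and \eqref{eq:chi1} show that the
probability in question is $\alpha\chi_1/(1+\chi_1)<\alpha$. Condition (iii) holds
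because $\sfz_1=g\sfR$. The last hypothesis holds because $\sff_1$ has a density.
Therefore $\|\hx_1\|$ has bounded moments, and
\[
\hx_1\trk\sfx_1,\qquad
\lambda_2+\Delta\lambda\,\II[\hx_1=0]\trk\sfL .
\]

\paragraph{The second stage.}
The response $D_1(\bm y-\kappa\mA\hx_1)$ has a norm with bounded moments, and it tracks
$D_1(\sfy-\kappa\cA\sfx_1)$. By \eqref{eq:S}, \eqref{eq:gstar} and \eqref{eq:rowip},
\[
D_1(\sfy-\kappa\cA\sfx_1-\cA\sfx_2)=(1+\chi_2)\sfS-\chi_2\sfS=\sfS,\qquad
\cA^*\sfS=\sfz_2+h^*\sfS=\sff_2-\hq_2\sfx_2 .
\]
Apply Lemma~\ref{lem:lasso} with $D=D_1$. Again (i) is \eqref{eq:prox}, and the
probability in (ii) is $\alpha^{(1)}\chi_2/(1+\chi_2)<\alpha^{(1)}$. Condition (iii)
holds because $\sfx_2$ is a Lipschitz function of $g\sfS$, $\sfr^{(1)}$, $\sfx_1$ and
$\sfL$. Therefore $\hx_2\trk\sfx_2$, and $\|\hx_2\|$ has bounded moments.

Tracked pairs converge jointly, so the limits in Theorem~\ref{thm:law} hold in
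probability. The moment bounds give uniform integrability, so they hold in
expectation. Theorem~\ref{thm:main} follows from \eqref{eq:errors}.\qed

\section{Solvability of the equations of state}\label{app:solve}

Here we prove Proposition~\ref{prop:solve}. Appendix~\ref{app:proof} does not depend
on this part. Note that $D_k\sfR\ne0$ for every $k$: given $(\sfj,\sfx_\star)$, the
variable $\sfx_1$ is not constant, so $\sfx_1\ne\sfr^{(k)}$.

\paragraph{Uniqueness.}
Appendix~\ref{app:plant} applies to every solution, and it describes the limits of
the same estimators, weights, residuals and subgradients. These limits determine the
$q$'s and $m$'s. They determine $\hchi_1,\hchi_2,\hchi_r$ by \eqref{eq:gram}, and
$\chi_1,\chi_2$ through the probabilities in condition (ii). With all these fixed,
the right side of \eqref{eq:hchir} is affine in $\chi_r$ with slope
$-\|D_1\sfR\|^2/(1+\chi_2)\ne0$. So $\chi_r$ is determined as well.

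\paragraph{A convex problem.}
Fix $h$. For each stage we minimize over $\sfx\in H$ a functional
\[
J(\sfx)=\tfrac12\,l(\sfx)^2+\tfrac12\big(\|V(\sfx)\|-\ip{\sfG}{\sfx}\big)_+^2
+\ip{\sfL}{|\sfx|},
\]
with $\lambda_1$ in place of $\sfL$ in the first stage. Here $\sfG\in\cG$ is a standard
Gaussian independent of the variables chosen before it. The maps $l:H\to\RR$ and
$V:H\to H'$ are continuous and affine. In both cases \eqref{eq:rowip} gives
$\|V(\sfx)\|\ge\sqrt{\alpha^{(1)}}\|\sfx\|-|\ip{\phi}{\sfx}|-C$ for some $\phi\in H$ and
some constant $C$. On a sublevel set of $J$, the mean $\EE|\sfx|$ is bounded. Apply
\[
|\ip{\psi}{\sfx}|\le c\,\EE|\sfx|+\big\|\psi\,\II[|\psi|>c]\big\|\,\|\sfx\|
\]
to $\psi=\phi$ and $\psi=\sfG$ with $c$ large. It follows that $\|\sfx\|$ is bounded on
that set. Being convex and continuous, $J$ has a minimizer $\sfx$. At this minimizer,
write
\[
V=V(\sfx),\qquad \tau=\|V\|,\qquad \beta=(\tau-\ip{\sfG}{\sfx})_+ .
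\]
In both cases $V=0$ forces $\sfx$ to be independent of $\sfG$, so $\beta>0$ implies
$\tau>0$. The middle term of $J$ is thus differentiable at $\sfx$. Its gradient is
$-\beta\sfG-(\beta/\tau)h^*V$ for the maps $V$ used below, to be read as $0$ if
$\beta=0$.

\paragraph{Existence for the first stage.}
Take $l=0$ and $V(\sfx)=\sum_kD_k(\sfe+h(\sfr^{(k)}-\sfx))$. Optimality reads
\[
\beta\sfG+(\beta/\tau)h^*V\in\lambda_1\partial|\sfx| .
\]
If $\beta=0$, then $\sfx=0$, and so $\beta=\|V(0)\|>0$, which is absurd. Put
$1+\chi_1=\tau/\beta$, $\sfz_1=\beta\sfG$ and $\hchi_1=\beta^2$. By \eqref{eq:rowip} and
\eqref{eq:prox}, optimality says that $\sfx=\sfx_1$. Then
$\|\sfR\|=\tau/(1+\chi_1)=\beta$, which is \eqref{eq:hchi1}. Stein's lemma gives
\begin{equation}\label{eq:stein}
\beta\chi_1=\tau-\beta=\ip{\sfG}{\sfx_1}=\beta\,\PP(|\sff_1|\ge\lambda_1)/\hq_1 .
\end{equation}
This is \eqref{eq:chi1}, and it shows that $\chi_1\ge0$.

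\paragraph{Existence for the second stage.}
Let $\sfR_1=D_1\sfR$ and $\nu=\|\sfR_1\|^2\in(0,\hchi_1]$. Choose $\sfz\in\cG$ with
$\EE[\sfz^2]=\EE[\sfz\sfz_1]=\nu$, and then a new $\sfG$. Define $\omega(\sfx)$, $V(\sfx)$
and $t(\sfx)$ by
\begin{gather*}
D_1\big(\sfe+h(\sfr^{(1)}-\kappa\sfx_1-\sfx)\big)=\omega(\sfx)\sfR_1+V(\sfx),
\qquad V(\sfx)\perp\sfR_1,\\
t(\sfx)=\omega(\sfx)-\kappa\chi_1-\ip{\sfz}{\sfx}/\nu ,
\end{gather*}
and take $l=\sqrt\nu\,t$. With $t=t(\sfx)$, the minimizer satisfies
\begin{equation}\label{eq:kkt2}
\sfs:=t(\sfz+h^*\sfR_1)+\beta\sfG+(\beta/\tau)h^*V\in\sfL\,\partial|\sfx| .
\end{equation}
If $\beta>0$, put $1+\chi_2=\tau/\beta$.

If $\beta=0$, we claim that $F=\{|\sfs|=\sfL\}$ has $\PP(F)<\alpha^{(1)}$. For $K\ge2$ we
have $\nu<\hchi_1$, so $\sfz$ has a nonzero Gaussian component independent of $\sfz_1$
and $h^*\sfR_1$. As $\sfs$ is bounded, $t=0$ and $F$ is null. For $K=1$ we have
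$\sfz=\sfz_1$ and $\sfs=t(\sff_1-\hq_1\sfx_1)$. On the event $\{\sfx_1\ne0\}$,
\eqref{eq:kkt2} forces $|t|\lambda_1\le\lambda_2$. So
$F\subset\{|\sff_1|\ge\lambda_1\}$, and the claim follows from \eqref{eq:chi1}. Next,
$\sfx$ vanishes outside $F$, and $F$ is independent of $\sfG$. By \eqref{eq:rowip},
$\tau\ge\sqrt{\alpha^{(1)}}\|\sfx-\sfx^\circ\|$ for some linear combination $\sfx^\circ$
of $\sfr^{(1)}$ and $\sfx_1$. Hence
\[
\tau\le\ip{\sfG}{\sfx}=\ip{\sfG\,\II_F}{\sfx-\sfx^\circ}
\le\tau\sqrt{\PP(F)/\alpha^{(1)}},
\]
so $\tau=0$. In this case define $\chi_2\ge0$ by
$\alpha^{(1)}\chi_2/(1+\chi_2)=\PP(F)$.

In both cases $\tau=(1+\chi_2)\beta$. Put
\[
\sfz_2=t\sfz+\beta\sfG,\qquad \chi_r=\ip{\sfz}{\sfx}/\nu-t\chi_2,\qquad
\sfS=t\sfR_1+V/(1+\chi_2),
\]
and let $\hchi_2=\EE[\sfz_2^2]$ and $\hchi_r=\EE[\sfz_1\sfz_2]$. Then
$(1+\chi_2)t=\omega(\sfx)-\kappa\chi_1-\chi_r$, so $\sfS$ satisfies \eqref{eq:S} with
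$\sfx$ in place of $\sfx_2$. Thus $\sfs=\sfz_2+h^*\sfS=\sff_2-\hq_2\sfx$, and
\eqref{eq:kkt2} says that $\sfx=\sfx_2$. We have $\|\sfS\|^2=t^2\nu+\beta^2=\hchi_2$ and
$\ip{\sfR}{\sfS}=t\nu=\hchi_r$, which are \eqref{eq:hchi2} and \eqref{eq:hchir}.
Equation \eqref{eq:chi2} holds by the choice of $\chi_2$ if $\beta=0$, and by the
computation \eqref{eq:stein} if $\beta>0$; in particular $\chi_2\ge0$. Finally,
\eqref{eq:proj} used only \eqref{eq:chi2}. Pairing it with $\sfz$ gives
$\chi'=\chi_r$, and pairing it with $\sfz_1$ then gives \eqref{eq:chir}.\qed

\end{document}
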